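# A Scaling Law for High Probability and Replicable Testers of Stratified Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for a broad class of distribution testing problems, the cost of high confidence and the cost of replicability are both determined by the constant confidence sample complexity. In these *stratified* problems, the distance being tested is a mass-weighted sum, over $n$ strata, of an arbitrary bounded function of the conditional distribution. Let $m_n$ be the constant confidence sample complexity, and let $2\le k\le n/2$. Up to universal constant factors in the sample size and in the (sufficiently separated) distance thresholds, each of three guarantees costs $k\cdot m_{n/k}$ samples: error $e^{-k}$, $k^{-1/2}$-replicability, and strong $k^{-1/2}$-replicability. The upper bound is one blackbox reduction that achieves all three with $O(k^2)$ oracle calls. The lower bound is a direct sum theorem for arbitrary testing problems on finite domains.

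We prove the same law for high probability and replicable estimation. The methods also determine both costs for entropy estimation, and give a sample-optimal strongly replicable independence tester that runs in expected near-linear time.

## 1 Introduction

A distribution tester receives independent samples from an unknown distribution $p$, and decides whether $p$ has a given property or is far from having it. We phrase this through a functional $F$, such as the distance to the property. All domains are finite.

**Definition 1.1 (Testers and estimators).** An *$(a,b)$-tester for $F$ with error $\delta$* accepts if $F(p)\le a$ and rejects if $F(p)\ge b$, each with probability at least $1-\delta$. An *$\varepsilon$-estimator with error $\delta$* returns a value within $\varepsilon$ of $F(p)$ with probability at least $1-\delta$. By default, $\delta=1/3$.

For error $1/3$, the optimal sample size is known for many problems. Much less is known when the error must be small, or when two runs must agree.

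**Definition 1.2 (Replicability [18], strong replicability [9]).** An algorithm $\mathcal A$ on $M$ samples, with random seed $r$, is *$\rho$-replicable* if $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$ for independent $S,S'\sim p^{\otimes M}$ and every $p$. It is *strongly $\rho$-replicable* if this probability is below $\rho$ whenever $S,S'$ are independent random halves of a fixed bag of size $2M$.

We write $k=\log(1/\delta)=\rho^{-2}$ and consider three guarantees:

- **(HP)** error at most $e^{-k}$;
- **(R)** $k^{-1/2}$-replicability, with error $1/3$;
- **(SR)** strong $k^{-1/2}$-replicability, with error $1/3$.

Diakonikolas, Gao, Kane, Liu and Ye [8, 9] observed that the known bounds for (HP) and (R) coincide. In [9] they convert (SR) into (HP), with a polylogarithmic loss. That result compares two costs without computing either. The optimal bounds themselves have come from statistics designed for each problem, since the standard blackbox method, majority vote, multiplies the sample size by $k$.

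These bounds follow a second pattern. Closeness testing on $[n]$ takes $m(n)\asymp n^{2/3}\varepsilon^{-4/3}+n^{1/2}\varepsilon^{-2}$ samples at constant confidence [7]. For $k\le n$, its cost under (HP) is of order [10]

$$n^{2/3}k^{1/3}\varepsilon^{-4/3}+\sqrt{nk}\,\varepsilon^{-2}\;\asymp\;k\cdot m(n/k).$$

This is the price of $k$ votes, each cast on a domain $k$ times smaller. It suggests the following question.

*Does the constant confidence sample complexity determine the cost of high probability and of replicability?*

### 1.1 Our Contributions

We give a positive answer for the following class.

**Definition 1.3 (Stratified family).** Let $\mathcal Y$ be a finite set. Let $d$ be any $[0,1]$-valued function on distributions over $\mathcal Y$ that attains both $0$ and $1$. For $p$ on $[n]\times\mathcal Y$, with marginal $p(z)$ and conditionals $p_z$, put

$$D_n(p)=\sum_{z\in[n]}p(z)\,d(p_z).$$

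Let $m_n(a,b)$ be the least sample size of an $(a,b)$-tester for $D_n$, and $e_n(\varepsilon)$ that of an $\varepsilon$-estimator.

The function $d$ need not be continuous, convex or symmetric. Up to normalization, the class includes total variation, squared Hellinger and Jensen–Shannon divergence between two unknown distributions. It also includes conditional dependence, conditional mutual information and Bayes error.

**Theorem 1.4 (Scaling law).** *There are universal constants $c,C>0$ such that the following holds for every stratified family. Let $2\le k\le n/2$, $s=\lfloor n/k\rfloor$ and $0\le a<b\le1/6$.*

1. *If $Ca<b/2$, then $D_n$ has an $(a,b)$-tester with at most $Ck\,m_s(Ca,b/2)$ samples that satisfies (HP), (R) and (SR) simultaneously. It makes $O(k^2)$ oracle calls to the tester for $D_s$, and otherwise needs only a sampler for one distribution with $d=0$.*
2. *Every $(a,b)$-tester for $D_n$ that satisfies any one of (HP), (R), (SR) uses at least $ck\,m_s(a,b)$ samples.*

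For ordinary testing, where $a=0$, the two bounds differ only by constants and by halving the distance. Thus a constant confidence complexity of order $n^\gamma$ becomes

$$n^\gamma\log^{1-\gamma}(1/\delta)\qquad\text{and}\qquad n^\gamma\rho^{-2(1-\gamma)}.$$

In particular, if any one guarantee is achievable at distance $\varepsilon\le1/12$, then all three are achievable at distance $2\varepsilon$ with a constant factor more samples. For stratified problems with $k\le n/2$, this answers the equivalence question of [9] in both directions, and for ordinary replicability.

**Theorem 1.5 (Estimation).** *Let $n,k,s$ be as above, and let $\varepsilon\le c$. Then $D_n$ has an $\varepsilon$-estimator satisfying both (HP) and (R) with at most $Ck\,e_s(\varepsilon/C)$ samples. Every $\varepsilon$-estimator satisfying either one uses at least $ck\,e_s(3\varepsilon)$ samples.*

The reductions behind these theorems also apply to identity, independence and entropy, which are not stratified.

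**Corollary 1.6.** *Let $k\ge2$, let all alphabets have size at least $2$, and let $\varepsilon$ be below a universal constant. The bounds in the last column of Table 1 hold under (HP) and under (R). For the testing problems they also hold under (SR). The independence tester runs in expected time near-linear in its sample size.*

**Table 1.** Sample complexities up to constant factors. Here $\ell=\log(2+n/k)$, and $\kappa=\varepsilon_1/\varepsilon^2+\varepsilon_1^2/\varepsilon^4$.

| Problem | Constant confidence | With parameter $k$ |
|---|---|---|
| Identity (worst reference) | $\frac{\sqrt n}{\varepsilon^2}$ [21, 23] | $\frac{\sqrt{nk}+k}{\varepsilon^2}$ |
| Closeness | $\frac{n^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt n}{\varepsilon^2}$ [7] | $\frac{n^{2/3}k^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{nk}+k}{\varepsilon^2}$ |
| Independence, $n_1\ge n_2$ | $\frac{(n_1^2n_2)^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{n_1n_2}}{\varepsilon^2}$ [12] | $\frac{(n_1^2n_2k)^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{n_1n_2k}+k}{\varepsilon^2}$ |
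| Conditional independence of two bits | $\min\{\frac{n^{7/8}}{\varepsilon},\frac{n^{6/7}}{\varepsilon^{8/7}}\}+\frac{\sqrt n}{\varepsilon^2}$ [5] | $\min\{\frac{n^{7/8}k^{1/8}}{\varepsilon},\frac{n^{6/7}k^{1/7}}{\varepsilon^{8/7}}\}+\frac{\sqrt{nk}+k}{\varepsilon^2}$ |
| Closeness with tolerance $\varepsilon_1\le c\varepsilon$ | closeness, plus between $\frac{\kappa n}{\log n}$ and $\kappa n$ [6] | closeness, plus between $\frac{\kappa n}{\ell}$ and $\kappa n$ |
| Estimating $d_{\rm TV}(p,q)$, fixed $\varepsilon$ | $\frac n{\log n}$ [22] | $\frac n\ell+k$ |
| Estimating entropy | $\frac n{\varepsilon\log n}+\frac{\log^2n}{\varepsilon^2}$ [24] | $\frac n{\varepsilon\ell}+\frac{k\log^2n}{\varepsilon^2}$ |

### 1.2 Related Work

**High probability testing.** The (HP) bounds in the first three rows are the main results of [10, 11]. We derive them from the constant confidence testers, used as black boxes. Theorem 1.4 addresses the general question of [10] about the dependence on $\delta$. Instance-optimal identity testing at every confidence level is treated in [25].

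**Replicability.** The (R) bounds for identity and closeness were known up to logarithmic factors [1, 8, 20]. For independence, [8] proves the upper bound up to logarithmic factors, conjectures a nearly matching lower bound, and asks for a faster algorithm. Optimal (SR) testers were given in [9] for bias and closeness.

**Estimation.** High probability estimators for entropy and related functionals appear in [3, 15]. For entropy, Hao and Orlitsky [15] prove the lower bound $\Omega(n/(\varepsilon\log n)+k\log^2n/\varepsilon^2)$. Table 1 shows that the true cost can be larger. For fixed $\varepsilon$ and $k=n/\log^3n$, it is $\Theta(n/\log\log n)$.

**Borrowed ideas.** Summing statistics over strata is the approach of [5]. Domain partitions appear, for other purposes, in [2, 12]. We take averaging over subsamples from [9], and random thresholds from [18]. Working at all dyadic scales resembles Levin's work investment strategy (see [14]). We also use Hoeffding's argument for U-statistics [16], the Margulis–Russo differentiation formula, and Lepski's method [19].

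**Outline.** Section 2 fixes notation, and Section 3 introduces graded testers. Section 4 proves Theorem 1.4, and Section 5 proves Theorem 1.5. Section A derives Table 1.

## 2 Preliminaries

A bag is a finite multiset, and algorithms receive bags in random order. Logarithms are natural, $\mathrm{sd}$ denotes standard deviation, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants that may change from line to line.

A strongly $\rho$-replicable algorithm is $2\rho$-replicable, by the proof of Lemma 3.4 of [9]. A $\rho$-replicable algorithm stays $2\rho$-replicable when a reduction simulates its input using additional shared coins. To see this, compare each run with a third run on a fresh sample.

**Fact 1 (Coins).** *Let $k\ge2$. Distinguishing two biases in $[1/4,3/4]$ at distance $\eta$ takes $\Omega(k/\eta^2)$ samples, both with error $e^{-k}$ and with error $1/3$ and $4k^{-1/2}$-replicability.*

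The first bound is classical. The second is from [17, 18], and also follows from Lemma 4.5 and inequality (2) below.

## 3 Graded Testers

Our reduction runs a tester on batches of many sizes. A batch that is too small by some factor should still detect a distance that is larger by the same factor.

**Definition 3.1.** A *graded $(a,b)$-tester of size $m$* for $F$ takes any number $N\in[m]$ of samples from $q$. With probability at least $0.9$, it accepts if $NF(q)\le am$ and rejects if $NF(q)\ge bm$. A *graded $\varepsilon$-estimator of size $m$* returns a value within $\varepsilon m/N$ of $F(q)$ with probability at least $0.9$.

We say that $G$ *pads* $F$ if, for a fixed distribution $q_*$ and a fixed function $g$,

$$G(\theta q+(1-\theta)q_*)=\theta F(q)+g(\theta)\qquad\text{for all }q\text{ and all }\theta\in[0,1].$$

For $s'<s$, the functional $D_s$ pads $D_{s'}$ with $g=0$: place $q_*$ on the last stratum, with $d=0$. Entropy on $s+1$ symbols pads entropy on $s$ symbols, with $g$ the binary entropy.

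**Lemma 3.2.** *Suppose that $G$ pads a bounded functional $F$.*

1. *If $g=0$ and $G$ has an $(a,b)$-tester with $m$ samples, then $F$ has a graded $(a,b)$-tester of size between $20m$ and $Cm$.*
2. *If $G$ has an $\varepsilon$-estimator with $m$ samples, then $F$ has a graded $\varepsilon$-estimator of size between $20m$ and $Cm$.*
3. *If $G$ has an $(x,x+\varepsilon)$-tester with $m$ samples for every $x$, then $F$ has an $\varepsilon$-estimator with $Cm$ samples.*

*Proof.* For parts 1 and 2, reduce the error to $0.05$ using $m_1\in[m,Cm]$ samples, and put $m'=20m_1$. Given $N\le m'$ samples from $q$, set $\theta=N/m'$ and simulate $m_1$ draws from $\theta q+(1-\theta)q_*$. This consumes $N/20$ real samples in expectation, so we run out with probability at most $0.05$. The simulated distribution has $G=NF(q)/m'+g(\theta)$, which gives both claims.

For part 3, maintain an interval containing $F(q)$. At stage $j$ it has length $3\varepsilon(3/2)^j$, where $j$ decreases from a large initial value to $0$. With $\theta=(2/3)^j$, the two outer thirds of this interval are separated by a gap of $\varepsilon$ in $G$. Test between them with error $2^{-j}/20$, using $O((j+1)m)$ simulated draws, and discard the losing third.

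The last interval has length $2\varepsilon$, and we return its midpoint. The total error is at most $0.1$. The expected number of real samples is $O(m\sum_j(j+1)(2/3)^j)=O(m)$. Stopping at ten times this bound adds at most $0.1$ to the error. ∎

There is a more direct construction when $0\le F\le1$. Suppose that, for every $\eta\in[b,1]$, there is a $(0,\eta)$-tester with error $0.1$ and at most $mb/\eta$ samples. On $N$ samples, run the one with $\eta=bm/N$, and accept if $\eta>1$. This is a graded $(0,b)$-tester of size $m$.

## 4 Proof of the Main Theorem

### 4.1 Amplification

Partition a domain into blocks $\mathcal X_1,\dots,\mathcal X_t$, and let $p_i$ be $p$ conditioned on $\mathcal X_i$. Given $[0,1]$-valued functionals $F_i$, put

$$F(p)=\sum_i p(\mathcal X_i)\,f_i,\qquad f_i=F_i(p_i).\tag{1}$$

Blocks of mass zero are ignored.

**Proposition 4.1.** *Let $0\le a<b$, and suppose each $F_i$ has a graded $(a,b)$-tester of size $m\ge1/b$. For every $k\ge\max\{t,2\}$, there is a $(10^{-7}a,2b)$-tester for $F$ with $M=O(km)$ samples that satisfies (HP), (R) and (SR). It calls the graded testers $O(k^2)$ times, on nonempty batches of expected total size $O(M\log k)$.*

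The distance may be spread over all blocks or concentrated in a few. We therefore let each block cast $L$ votes for every dyadic $L$. The cubic score prevents levels whose vote is nearly tied from adding much variance.

---

**Algorithm 1** BLOCKVOTE

**Parameters:** a power of two $K\in[C_1k,2C_1k]$, where $C_1$ is a large constant.
**Input:** a bag of $M=300Km$ samples.

1. Draw $N\sim\mathrm{Bin}(2M,1/4)$, and retain $\min\{N,M\}$ samples at random.
2. For each block $i$ and each level $L\in\{1,2,4,\dots,K\}$, form $L$ batches. Each retained sample in $\mathcal X_i$ enters each batch independently with probability $1/L$.
3. Cut each batch to at most $m$ samples at random. It votes $1$ if it is nonempty and the graded tester for $F_i$ rejects it, and $0$ otherwise. Let $V_{iL}$ be the mean of the $L$ votes.
4. Compute $W=\sum_{i,L}L\,\psi(V_{iL})$, where $\psi(x)=(x-1/2)_+^3$.
5. Draw $\tau$ uniformly from $[K/400,K/200]$. Reject if and only if $W>\tau$.

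---

There are fewer than $2tK$ batches, and those at any one level have expected total size at most $M$. This gives the last claim of the proposition.

Step 1 lets us treat random and worst-case inputs together. A *slot model* consists of $2M$ independent slots. Each slot has a fixed label $i\in[t]$, and holds either a blank or an element of $\mathcal X_i$. The retained bag is the bag of nonblank slots. Outside the event $N>M$, which has probability at most $e^{-M/4}$, Step 1 can be coupled with a slot model in both of the following situations.

- The input is a random half of a fixed bag $T$. Slot $j$ holds the $j$th element of $T$ with probability $1/4$.
- The input is drawn from $p$. First draw $2M$ labels from $(p(\mathcal X_i))_i$, and condition on them. A slot with label $i$ holds a draw from $p_i$ with probability $1/4$.

In a slot model, the votes of different blocks are independent. Write $v_{iL}=\mathbb E V_{iL}$.

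**Lemma 4.2.** *In every slot model, $\mathbb E\exp(\lambda(V_{iL}-v_{iL}))\le\exp(\lambda^2/(4L))$ for all real $\lambda$. In particular, a deviation of $u$ in a given direction has probability at most $e^{-Lu^2}$.*

*Proof.* Let $X$ denote the slots with label $i$. For a set $B$ of these slots, let $g_B(X)$ be the probability that the batch formed from $B$ votes $1$. Put $U(X)=\mathbb E_B\,g_B(X)$, where $B$ contains each slot independently with probability $1/L$.

Given $X$, the variable $V_{iL}$ is a mean of $L$ independent Bernoulli variables with mean $U(X)$. Hoeffding's lemma gives $\mathbb E[e^{\lambda(V_{iL}-U)}\mid X]\le e^{\lambda^2/(8L)}$.

Next, assign every slot to one of $B_1,\dots,B_L$ uniformly at random. Each $B_j$ is distributed as $B$, so

$$U(X)-v_{iL}=\mathbb E_{B_1,\dots,B_L}\ \frac1L\sum_{j=1}^L\big(g_{B_j}(X)-\mathbb E_X\,g_{B_j}(X)\big).$$

For a fixed partition, the summands are independent and centered, and each has range of length at most $1$. Jensen's inequality and Hoeffding's lemma give $\mathbb E e^{\lambda(U-v_{iL})}\le e^{\lambda^2/(8L)}$. The two bounds multiply. ∎

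**Lemma 4.3.** *In every slot model, $\operatorname{Var}W\le C(t+\mathbb EW)$.*

*Proof.* Fix $i$, and let $W_i=\sum_LL\psi(V_{iL})$ and $w=\mathbb EW_i$. Put $\eta_L=(v_{iL}-1/2)_+$ and $\Delta_L=V_{iL}-v_{iL}$. The mean value theorem gives

$$|\psi(V_{iL})-\psi(v_{iL})|\le6\eta_L^2|\Delta_L|+6|\Delta_L|^3.$$

By Lemma 4.2, $\mathbb E\Delta_L^2\le C/L$ and $\mathbb E\Delta_L^6\le C/L^3$. The triangle inequality then yields

$$\mathrm{sd}(W_i)\le C\sum_L\big(\sqrt L\,\eta_L^2+L^{-1/2}\big).$$

Since $\psi$ is convex and nonnegative, $L\eta_L^3\le w$. Hence $\sqrt L\,\eta_L^2\le\min\{\sqrt L,\ w^{2/3}L^{-1/6}\}$. Use the first bound for $L\le w$ and the second for $L>w$. Both sums are geometric, and both are $O(\sqrt w)$. Thus $\operatorname{Var}W_i\le C(1+w)$. Summing over the independent blocks finishes the proof. ∎

*Proof of Proposition 4.1.*

**Replicability.** Fix a bag $T$ of size $2M$. Up to an event of probability $2e^{-M/4}$, the scores $W,W'$ of the two runs follow the same slot model. They may depend on each other, but $\tau$ is independent of the pair. Recall that $t\le K$.

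If $\mathbb EW\le K$, then $\tau$ separates the scores with probability at most

$$400\,\mathbb E|W-W'|/K\le800\,\mathrm{sd}(W)/K\le C/\sqrt K.$$

If $\mathbb EW>K$, Chebyshev's inequality shows that each run accepts with probability at most $C/K$. For large $C_1$, the disagreement probability is therefore below $k^{-1/2}/2$. This gives both (SR) and (R).

For correctness, let $N_i$ be the number of slots with label $i$. Given the labels, a batch at level $L$ has size $J\sim\mathrm{Bin}(N_i,1/(4L))$ before it is cut. Given $J$, it consists of independent draws from $p_i$.

**Completeness.** Suppose $F(p)\le10^{-7}a$. Put $x_i=\min\{1,f_i/(am)\}$. If $a=0$, then every $f_i$ vanishes, and we put $x_i=0$. Call the level $L$ *quiet* for block $i$ if $L\ge3N_ix_i$.

Since $\psi\le1/8$, the levels that are not quiet contribute at most $\sum_iN_ix_i$ to $W$. This is a sum of $2M$ independent $[0,1]$-valued variables, with mean at most $2\cdot10^{-7}M/m\le K/2000$. It exceeds $K/1000$ with probability at most $e^{-K/6000}$.

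At a quiet level, $\mathbb E[Jx_i]\le1/12$. If $Jx_i<1$, then $J=0$ or $Jf_i\le am$. Hence $v_{iL}\le1/12+0.1<0.2$, and Lemma 4.2 gives $\Pr[V_{iL}>1/2]\le e^{-0.09L}$.

Let $Y_i$ be the contribution of the quiet levels of block $i$. It is at most a quarter of the largest quiet $L$ with $V_{iL}>1/2$, and it is zero if there is no such level. Therefore

$$\mathbb Ee^{Y_i/4}\le1+\sum_Le^{L/16-0.09L}\le C.$$

By independence, $\Pr[\sum_iY_i>K/1000]\le C^te^{-K/4000}$. Outside the two bad events, $W\le K/500<\tau$.

**Soundness.** Suppose $F(p)\ge2b$, and let $I=\{i:f_i\ge b\}$. The blocks outside $I$ contribute at most $b$ to $F(p)$, so $\sum_{i\in I}N_if_i$ has mean at least $2Mb$. It is at least $Mb$ except with probability $e^{-Mb/4}\le e^{-K}$. Condition on labels for which this holds.

For $i\in I$, put $y_i=N_if_i/(100bm)$, so that $\sum_Iy_i\ge3K$. Let $L_i$ be the largest level not exceeding $y_i$, or $0$ if there is none. Either some $L_i$ equals $K$, or $L_i\ge(y_i-1)/2$ for all $i\in I$. In both cases, $\Lambda:=\sum_IL_i\ge K$.

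If $L_i>0$, a batch at that level has $\mathbb EJ\ge25bm/f_i\ge25$. By a Chernoff bound, $Jf_i\ge bm$ with probability at least $0.95$. Also $mf_i\ge bm$, so the inequality survives the cut. Thus $v_{iL_i}\ge0.8$.

Let $\bar V=\Lambda^{-1}\sum_IL_iV_{iL_i}$. Lemma 4.2 and independence give $\mathbb Ee^{\lambda(\bar V-\mathbb E\bar V)}\le e^{\lambda^2/(4\Lambda)}$. So $\bar V\ge0.7$ except with probability $e^{-K/100}$. In that case, convexity gives

$$W\ge\Lambda\psi(\bar V)\ge0.008K>\tau.$$

In both parts, the failure probabilities sum to at most $e^{-k}$ when $C_1$ is large. ∎

### 4.2 A Direct Sum Theorem

For distributions $q_1,\dots,q_k$ on $\mathcal X$, let $\bigoplus_iq_i$ be the law of $(i,x)$, where $i$ is uniform in $[k]$ and $x\sim q_i$.

**Proposition 4.4.** *Let $\mathcal H_0,\mathcal H_1$ be sets of distributions on $\mathcal X$ that cannot be distinguished with error $1/3$ using fewer than $m$ samples. Let $m,k\ge2$. Suppose $\mathcal A$ is a tester on $M$ samples that accepts $\bigoplus_iq_i$ when all $q_i\in\mathcal H_0$, and rejects it when all $q_i\in\mathcal H_1$. If $\mathcal A$ has error $e^{-k}$, or has error $1/3$ and is $4k^{-1/2}$-replicable, then $M\ge ckm$.*

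*Proof for error $e^{-k}$.* Put $u=m-1$. By the minimax theorem, some finitely supported prior makes every test on $u$ samples err with probability more than $1/3$. Hence there are mixtures $P_0,P_1$ of laws $q^{\otimes u}$, over $\mathcal H_0$ and $\mathcal H_1$ respectively, with $\sum_x\min\{P_0(x),P_1(x)\}>1/3$.

Under each hypothesis, draw the $q_i$ independently from the corresponding prior. The first $u$ samples of all $k$ blocks can then be coupled to agree under the two hypotheses with probability at least $3^{-k}$.

Suppose a tester uses at most $ku/4$ samples. Let

$$\gamma=\inf_{u\ge1}\Pr[u/4\le\mathrm{Poi}(u/2)\le u]>0,$$

where $u$ ranges over the integers. Among $\mathrm{Poi}(ku/2)$ uniform labels, all $k$ counts lie in $[u/4,u]$ with probability at least $\gamma^k$. On this event at least $ku/4$ labels are drawn, so the tester sees no block more than $u$ times. Its error is therefore at least $(\gamma/3)^k/2$.

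A majority of $j$ runs of $\mathcal A$ has error at most $(4e^{-k})^{j/2}\le e^{-jk/8}$. For a large constant $j$, this forces $jM>ku/4$. ∎

The replicable case needs a different argument. Replicability bounds fluctuations under each fixed distribution, but says nothing about fluctuations across a prior. We instead use $\mathcal A$ to construct a tester for one block.

**Lemma 4.5.** *If $\mathcal A$ is a $\rho$-replicable tester on $M$ samples, there is a $[0,1]$-valued statistic $f$ of $3M$ samples such that, for every $p$,*

$$\mathrm{sd}_p(f)\le\rho,\qquad|\mathbb E_pf-\Pr\nolimits_p[\mathcal A\text{ rejects}]|\le\rho/2.$$

*Proof.* Let $f_r$ indicate that at least two of three runs with seed $r$, on disjoint samples, reject. Put $f=\mathbb E_rf_r$.

Let $\alpha_r$ be the rejection probability of one run. Replicability says that $\mathbb E_r[2\alpha_r(1-\alpha_r)]\le\rho$. The mean of $f_r$ is $\beta_r=3\alpha_r^2-2\alpha_r^3$. It satisfies

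$$\beta_r(1-\beta_r)\le4\alpha_r^2(1-\alpha_r)^2,\qquad|\beta_r-\alpha_r|\le\alpha_r(1-\alpha_r).$$

Both claims follow, since $\mathrm{sd}(f)\le\mathbb E_r\,\mathrm{sd}(f_r)$. ∎

*Proof of Proposition 4.4 for replicable testers.* Taking all $q_i$ equal shows that $M\ge m$. So we may assume that $k$ is large enough to make $4k^{-1/2}\le1/12$.

**Step 1: independent blocks.** Average a constant number of independent copies of the statistic in Lemma 4.5. This gives a statistic $f$ of $M'=O(M)$ samples with $\mathrm{sd}(f)\le\sigma_0:=1/(200\sqrt k)$ under every distribution. Its mean on any instance to be rejected exceeds its mean on any instance to be accepted by at least $1/4$.

Let $p_\theta=(1-\theta)p^0+\theta p^1$ interpolate between two such instances. The Cramér–Rao inequality gives

$$\Big|\frac{d}{d\theta}\mathbb E_{p_\theta}f\Big|\le\mathrm{sd}_{p_\theta}(f)\sqrt{\frac{M'}{\theta(1-\theta)}}.\tag{2}$$

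Integrating yields $1/4\le\pi\sigma_0\sqrt{M'}$, so $M'\ge250k$.

Now draw $\mathrm{Poi}(2M')$ samples, and replace $f$ by its average over all choices of $M'$ of them. Use the value $0$ if there are too few, which has probability at most $e^{-M'/4}\le\sigma_0^2$. The new statistic has standard deviation at most $\sigma:=1/(140\sqrt k)$, and its gap in means is at least $1/5$.

Under $\bigoplus_iq_i$, it is a function $f(X_1,\dots,X_k)$ of independent bags. Here $X_i$ holds $\mathrm{Poi}(\lambda)$ draws from $q_i$, with $\lambda=2M'/k$. Below, $\mathbb E_q$ and $\mathrm{sd}_q$ refer to one such bag.

**Step 2: a statistic for each prior.** For a function $\phi$ of one bag, put

$$\Gamma(\phi;q^0,q^1)=\big(\mathbb E_{q^1}\phi-3\,\mathrm{sd}_{q^1}\phi\big)-\big(\mathbb E_{q^0}\phi+3\,\mathrm{sd}_{q^0}\phi\big).$$

Fix a finitely supported prior $\mu$ on $\mathcal H_0\times\mathcal H_1$, with marginals $\mu_0,\mu_1$. Put $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$, and let $P_\theta$ be the law of a bag when $q\sim\mu_\theta$. Let $\phi_{i,\theta}(x)$ be the mean of $f$ when $X_i=x$ and the other bags are independent with law $P_\theta$. Define

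$$\phi=\int_0^1\sum_{i=1}^k\phi_{i,\theta}\,d\theta,$$

which takes values in $[0,k]$. The product rule gives

$$\frac d{d\theta}\mathbb E_{P_\theta^{\otimes k}}f=\sum_i\big(\mathbb E_{P_1}\phi_{i,\theta}-\mathbb E_{P_0}\phi_{i,\theta}\big).$$

Hence $\mathbb E_{P_1}\phi-\mathbb E_{P_0}\phi\ge1/5$.

For fixed $q_1,\dots,q_k$, the functions $\mathbb E[f\mid X_i]-\mathbb Ef$ are projections of $f$ onto orthogonal subspaces. Their variances therefore sum to at most $\sigma^2$. Average this over independent $q_j\sim\mu_\theta$. Since variance is convex,

$$\sum_i\mathbb E_{q\sim\mu_\theta}\operatorname{Var}_q\phi_{i,\theta}\le\sigma^2.$$

We have $\mu_1\le\mu_\theta/\theta$. The triangle and Cauchy–Schwarz inequalities now give

$$\mathbb E_{q\sim\mu_1}\mathrm{sd}_q\phi\le\int_0^1\sigma\sqrt{k/\theta}\,d\theta=2\sigma\sqrt k.$$

The same bound holds for $\mu_0$. Thus $\mathbb E_\mu\Gamma\ge1/5-12\sigma\sqrt k\ge1/10$.

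**Step 3: removing the prior.** There are countably many bags, so the $[0,k]$-valued functions of a bag form a compact convex set under pointwise convergence. The quantity $\mathbb E_\mu\Gamma$ is concave and continuous in $\phi$, and affine in $\mu$. Under these conditions, Fan's minimax theorem [13] exchanges the maximum over $\phi$ with the infimum over $\mu$. So one function $\phi$ has $\Gamma(\phi;q^0,q^1)\ge1/10$ for all pairs.

Some threshold therefore lies above every $\mathbb E_{q^0}\phi+3\,\mathrm{sd}_{q^0}\phi$ and below every $\mathbb E_{q^1}\phi-3\,\mathrm{sd}_{q^1}\phi$. By Chebyshev's inequality, comparing $\phi$ with it gives error at most $1/9$.

Capping the number of samples at $\lceil5\lambda\rceil$ adds at most $1/5$ to the error, which stays below $1/3$. Hence $m\le\lceil5\lambda\rceil=O(M/k)$. ∎

### 4.3 Completing the Proof

*Proof of Theorem 1.4.* Start from a distribution supported on one stratum with $d=0$, and move mass $b$ to a second stratum with $d=1$. This raises $D_s$ from $0$ to $b$. Since $s\ge2$, it follows that $m_s(a,b)\ge1/(3b)$.

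For part 1, divide $[n]$ into blocks of at most $s-1$ strata. Since $n<(s+1)k\le3(s-1)k$, at most $3k$ blocks are needed. Then $D_n$ has the form (1), and $D_s$ pads each $F_i$. Lemma 3.2 gives graded $(10^7a,b/2)$-testers of size $O(m_s(10^7a,b/2))$, and this size is at least $2/b$. Apply Proposition 4.1 with $3k$ in place of $k$.

For part 2, take $\mathcal H_0=\{D_s\le a\}$ and $\mathcal H_1=\{D_s\ge b\}$. Then $m_s(a,b)\ge2$ and

$$D_n\Big(\bigoplus_iq_i\Big)=\frac1k\sum_iD_s(q_i).$$

Proposition 4.4 applies under each of the three guarantees. ∎

## 5 Estimation

We first give a graded estimator exponential tails.

**Lemma 5.1.** *Suppose a $[0,1]$-valued $F$ has a graded $\varepsilon$-estimator of size $m\ge1/\varepsilon$. For each $N\le m$, there is an estimate $\hat f\in[0,1]$ from $N$ samples such that*

$$\Pr\big[N|\hat f-F(q)|>u\varepsilon m\big]\le Ce^{-cu}\qquad\text{for all }q\text{ and all }u>0.$$

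*Proof.* For each power of two $L\le N$, form $L$ disjoint batches of size $\lfloor N/L\rfloor$. Let $I_L$ be the interval of radius $2L\varepsilon m/N$ around the median of their estimates. It misses $F(q)$ with probability at most $e^{-0.32L}$. For $L>N$, put $I_L=[0,1]$.

Choose the least $L_0$ for which $\bigcap_{L\ge L_0}I_L$ is nonempty, and return a point of this intersection. If every $I_L$ with $L\ge L_1$ contains $F(q)$, then $L_0\le L_1$, and the error is at most $4L_1\varepsilon m/N$. This condition fails with probability at most $Ce^{-0.32L_1}$. ∎

**Proposition 5.2.** *Let $F$ be as in (1), and let $\varepsilon\le1$. Suppose each $F_i$ has a graded $\varepsilon$-estimator of size $m\ge\varepsilon^{-2}$. For $k\ge\max\{t,2\}$, there is a $C\varepsilon$-estimator for $F$ with $O(km)$ samples that satisfies (HP) and (R).*

*Proof.* Put $K=C_1k$ and $M=Km$, with $C_1$ large. Draw $\mathrm{Poi}(M)$ samples. More than $2M$ are needed with probability at most $e^{-M/4}$, which we add to both failure bounds. The block counts $N_i$ are independent Poisson variables.

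Cut the samples of each block into chunks of size $m$ and at most one shorter chunk. Let $Z_i=\sum_S|S|\hat f(S)$, summed over the chunks of block $i$, with $\hat f$ from Lemma 5.1. Return $\hat F=M^{-1}\sum_iZ_i$, rounded to a grid of mesh $\varepsilon$ with a shared uniform offset.

Given counts with total at most $2M$, there are at most $3K$ chunks. Their errors $|S|(\hat f(S)-f_i)$ are independent, with exponential tails at scale $\varepsilon m$. So, except with probability $e^{-K}$,

$$\Big|\sum_i(Z_i-N_if_i)\Big|\le CK\varepsilon m=C\varepsilon M.$$

By Bernstein's inequality, $|\sum_iN_if_i-MF(p)|\le\varepsilon M$ except with probability $2e^{-\varepsilon^2M/4}\le2e^{-K/4}$. This proves (HP).

For (R), Lemma 5.1 gives $\operatorname{Var}(Z_i\mid N_i)\le C\varepsilon^2m^2(N_i/m+1)$. It also gives $|\mathbb E[Z_i\mid N_i]-\alpha_iN_i|\le C\varepsilon m$, where $\alpha_i\in[0,1]$ is the mean estimate on a full chunk. Summing over blocks,

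$$\operatorname{Var}\sum_iZ_i\le C(\varepsilon^2m^2K+M)\le C\varepsilon^2m^2K.$$

Hence $\mathrm{sd}(\hat F)\le C\varepsilon/\sqrt K$. Two runs round differently with probability at most $C/\sqrt K$. ∎

*Proof of Theorem 1.5.* Two strata encode a coin, so $e_s(\varepsilon)=\Omega(\varepsilon^{-2})$. The upper bound follows from Lemma 3.2(2) and Proposition 5.2, using the blocks from Section 4.3.

The lower bound is immediate for $k=2$, so let $k\ge3$. By Lemma 3.2(3), some $(x,x+3\varepsilon)$-testing problem for $D_{s+1}$ needs $\Omega(e_s(3\varepsilon))$ samples. This number is at least $2$ for small $\varepsilon$.

Put $k'=\lfloor n/(s+1)\rfloor$, so that $\max\{2,k/2\}\le k'\le k$. Thresholding an $\varepsilon$-estimator for $D_n$ solves the $k'$-fold sum of this testing problem, and preserves (HP) and (R). Apply Proposition 4.4. ∎

**Conclusion.** For stratified problems, $\log(1/\delta)$ and $\rho^{-2}$ both count the independent pieces into which the domain must be split. The general law assumes $k\le n/2$ and loses constant factors in the thresholds. Neither restriction affects the rates in Table 1. We do not claim the law for arbitrary properties. It would be interesting to find an analogue for high-dimensional models, where each sample carries information about every block.

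## Supplementary Material

## A Proof of Corollary 1.6

We use the cited bounds in the middle column of Table 1.

Each testing problem contains a coin, so Fact 1 gives the lower bound $k/\varepsilon^2$. In the rows with one alphabet size $n$, this term dominates when $n=O(k)$. For their other lower bounds we may therefore assume that $n/k$ is large. To apply Theorem 1.4(1) or the upper bound of Theorem 1.5 with $k>n/2$, we add empty strata until $n=2k$.

**Lemma A.1.** *Let $G\ge0$ be a functional on a domain of size $u$, with $|G(p)-G(q)|\le3d_{\rm TV}(p,q)$. For any $M\ge C(u+k)/\varepsilon^2$, there is a $(0,\varepsilon)$-tester for $G$ on $M$ samples that satisfies (HP), (R) and (SR).*

*Proof.* Let $\hat p$ be the empirical distribution. Compare $G(\hat p)$ with a uniform threshold in $[\varepsilon/3,2\varepsilon/3]$. Since $\mathbb E\,d_{\rm TV}(\hat p,p)\le\sqrt{u/M}$, McDiarmid's inequality gives (HP).

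Theorem A.3 of [9] bounds the variance of a symmetric function of a random half by $M$ times its mean squared change under one swap. Here the variance is at most $9/M$. The disagreement probability is thus $O(1/(\varepsilon\sqrt M))$. ∎

We may run a constant number of testers on one input and reject if any of them does. Their errors and replicability parameters add, and a constant factor in $k$ absorbs this.

### A.1 Identity, Closeness and Conditional Independence

**Identity.** Split $[n]$ into at most $k$ blocks of size at most $\lceil n/k\rceil$. Let $\bar p,\bar q$ be the block marginals, and choose $q_i$ arbitrarily if $\bar q(i)=0$. Then

$$d_{\rm TV}(p,q)\le\sum_i\bar p(i)\,d_{\rm TV}(p_i,q_i)+d_{\rm TV}(\bar p,\bar q).$$

Both terms vanish when $p=q$. Test the first by Proposition 4.1, with the direct construction at the end of Section 3. Test the second by Lemma A.1. For the lower bound, apply Proposition 4.4 to uniformity on $\lfloor n/k\rfloor$ symbols.

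**Closeness, tolerance and distance estimation.** We view the input as labelled draws, with a fair coin choosing the source. Take $\mathcal Y=\{1,2\}$ and $d(\nu)=|\nu(1)-\nu(2)|$. Then $D_n=d_{\rm TV}(p,q)$.

We need constant confidence algorithms for a general distribution $\nu$ on $[s]\times\{1,2\}$. Let $p'$ keep the draws labelled $1$ and send the others to a new symbol. Define $q'$ in the same way with label $2$. Then

$$2d_{\rm TV}(p',q')=D_s(\nu)+|\nu(\cdot,1)-\nu(\cdot,2)|.$$

The last term is at most $D_s(\nu)$, and it can be estimated within $\varepsilon$ from $O(\varepsilon^{-2})$ samples. So the cited upper bounds hold for $D_s$, and Theorems 1.4 and 1.5 apply.

For the lower bounds, the total variation distance between two direct sums is the average of the blockwise distances. Apply Proposition 4.4 to ordinary and to tolerant closeness. The estimation bound follows from the tolerant one with fixed thresholds.

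**Conditional independence.** Let $d$ be the distance to the product distributions on $\{0,1\}^2$. Then $D_n(p)$ lies between the distance from $p$ to conditional independence and twice that distance. Rescale $d$ to have maximum $1$, and apply Theorem 1.4.

### A.2 Independence

Write $\iota(X;Y)=d_{\rm TV}(p_{XY},p_X\otimes p_Y)$. This functional is $3$-Lipschitz, and it is within a factor $3$ of the distance to independence.

**Upper bound.** Group the rows by $A=A(X)$ and the columns by $B=B(Y)$. Let $F$ be the average of $\iota(X;Y)$ conditional on the block $(A,B)$. We claim that

$$\iota(X;Y)\le F+\iota(X;B)+4\,\iota(A;Y).\tag{3}$$

To see this, pass from $p_{XY}$ to $p_Xp_Y$ through $p_{AB}\,p_{X|AB}\,p_{Y|AB}$ and then $p_{AB}\,p_{X|A}\,p_{Y|B}$. The three steps cost at most $F$, then $\iota(X;B)+\iota(A;Y)+2\iota(A;B)$, and then $\iota(A;B)$. Finally, $\iota(A;B)\le\iota(A;Y)$.

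All terms on the right of (3) vanish for a product distribution. We test $F$ by Proposition 4.1, using the direct construction of Section 3, and the other two terms by Lemma A.1.

- Suppose $k\le n_1/n_2$. Use row groups of size at most $\lceil n_1/k\rceil$ and a single column group. Then $\iota(X;B)=0$, and $(A,Y)$ takes at most $kn_2\le\sqrt{n_1n_2k}$ values.
- Suppose $k>n_1/n_2$. Use groups of size at most $s=\lceil\sqrt{n_1n_2/k}\rceil\le n_2$ on both sides. There are at most $4k$ blocks, each with a graded tester of size $O(s/\varepsilon^2)$. Both $(X,B)$ and $(A,Y)$ take at most $2\sqrt{n_1n_2k}$ values.

Either case gives the stated sample bound. The tester of [12] can be implemented in time near-linear in its input. The batches can be generated by listing, for each sample and level, the batches that contain it. The expected running time is therefore near-linear.

**Lower bound.** Put $n'=\lfloor n_1/2\rfloor$ and $h=\lfloor n_2/2\rfloor$. Index rows by $(z,\xi)\in[n']\times\{\pm1\}$ and columns by $(j,\zeta)\in[h]\times\{\pm1\}$. Consider

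$$p(z,\xi,j,\zeta)=\frac{w_z}{4h}(1+\beta_{zj}\xi\zeta),\qquad\text{for which}\qquad\iota=\frac1{2h}\sum_{z,j}w_z|\beta_{zj}|.$$

First take $w$ uniform. If $k\le n'h$, form $k$ groups of $u=\lfloor n'h/k\rfloor$ tiles $(z,j)$, and set $\beta_{zj}=0$ on the remaining tiles. The groups carry at least half of the mass. Within a group, distinguishing $\beta_{zj}=0$ from $\beta_{zj}=\pm12\varepsilon$ takes $\Omega(\sqrt u/\varepsilon^2)$ samples [21]. Proposition 4.4 gives $\Omega(\sqrt{n_1n_2k}/\varepsilon^2)$. For larger $k$, this bound follows from Fact 1.

The remaining term matters only if $k\le n_1/n_2$. Split the values of $z$ into $k$ groups of $s=\lfloor n'/k\rfloor$. The family above is closed under direct sums over $z$, and $\iota$ averages. We bound the cost of one group using the heavy and light rows of [12].

Put $\beta=1500\varepsilon$ and $\lambda=c\min\{1,(h/(s\beta^4))^{1/3}\}$. Each $z$ is independently heavy with probability $\lambda$, and light otherwise. Heavy values have Poisson intensity $1$, light values have intensity $\lambda$, and $w$ is proportional to the intensity.

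Under the null, every $\beta_{zj}$ is zero. Under the alternative, light values receive independent random $\beta_{zj}=\pm\beta$. With probability at least $0.99$, at most $100\lambda s\le s/2$ values are heavy. The light values then carry mass at least $1/202$, and so $\iota\ge3\varepsilon$.

For a light $z$ with $u$ samples, the $\chi^2$-divergence is $\mathbb E(1+\beta^2\bar\xi)^u-1$, where $\bar\xi$ is a mean of $h$ random signs. This vanishes for $u\le1$, and is always at most $2^u\beta^4/h$. The divergence for one $z$ is therefore at most

$$\sum_{u\ge2}\frac{(\lambda^u/u!)^2}{\lambda e^{-1}/u!}\cdot\frac{2^u\beta^4}h=O(\lambda^3\beta^4/h)=O(c^3/s).$$

For small $c$, the two experiments are within total variation distance $0.01$. If $\lambda s$ is large, they supply at least $\lambda s/2$ samples with probability $0.99$. Hence one group needs $\Omega(\lambda s)$ samples, and Proposition 4.4 gives $\Omega(k\lambda s)$. If $\lambda s$ is bounded, this bound follows from Fact 1.

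Finally, $\lambda s\asymp\min\{s,x\}$, where $x=s^{1/3}y^{2/3}$ and $y=\sqrt{sh}/\varepsilon^2$. The term we want is $kx$. If $x>s$, then $x<y$, and the first lower bound covers it.

### A.3 Entropy

Wu and Yang [24] show that root mean squared error $\varepsilon\le c$ on $s$ symbols takes $\Theta(s/(\varepsilon\log s)+\log^2s/\varepsilon^2)$ samples. The same rate holds for $\varepsilon$-estimators. One direction is Chebyshev's inequality. For the other, Lemmas 3.2(2) and 5.1 turn an $\varepsilon$-estimator into one with root mean squared error $O(\varepsilon)$ on one symbol fewer.

**Upper bound.** Use $t\le\min\{k,n\}$ blocks of size at most $s=\max\{2,\lceil n/k\rceil\}$. The chain rule gives

$$H(p)=\sum_i\bar p(i)H(p_i)+H(\bar p).$$

Apply Lemma 3.2(2) and Proposition 5.2 to $H/\log s$. This estimates the first term within the stated budget.

For the second term, use the empirical block distribution $\hat p$ of $M=Ck\log^2n/\varepsilon^2$ labels $I_1,\dots,I_M$. Then

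$$H(\hat p)=\frac1M\sum_j\log\frac1{\bar p(I_j)}-\mathrm{KL}(\hat p\,\|\,\bar p).$$

We have $\Pr[\log(1/\bar p(I_j))>\log t+u]\le e^{-u}$, so Bernstein's inequality controls the average. Agrawal [4] proves that $\mathbb E\exp(M\,\mathrm{KL}(\hat p\|\bar p)/2)\le2^{t-1}$, which controls the second part. Together these give (HP).

Replacing a label $i$ by $i'$ changes $MH(\hat p)$ by at most $1+\log(1/\hat p(i))+\log(1/\hat p'(i'))$, where $\hat p'$ is the new empirical distribution. Since $\sum_i\hat p(i)\log^2\hat p(i)=O(\log^2n)$, the Efron–Stein inequality gives $\operatorname{Var}H(\hat p)=O(\log^2n/M)$. Rounding to a shared random grid of mesh $\varepsilon$ gives (R). Add the two estimates and rescale $\varepsilon$.

**Lower bound.** We have $H(\bigoplus_iq_i)=\log k+k^{-1}\sum_iH(q_i)$. When $n/k$ is large, Lemma 3.2(3) and Proposition 4.4 give $\Omega(n/(\varepsilon\ell))$, as in the proof of Theorem 1.5.

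For the other term, place mass $1-\theta$ on one symbol and spread mass $\theta$ evenly over the rest. For $\theta\in[1/4,1/3]$, the entropy has derivative at least $\log n$. Fact 1 gives $\Omega(k\log^2n/\varepsilon^2)$, which also covers the case $n=O(k)$. ∎
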